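\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newtheorem{algo}{Algorithm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cR}{\mathcal{R}}
\DeclareMathOperator{\disc}{disc}
\DeclareMathOperator{\Disc}{Disc}
\DeclareMathOperator{\res}{res}
\DeclareMathOperator{\ldcf}{ldcf}
\DeclareMathOperator{\trcf}{trcf}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\sgn}{sign}
\journal{}

\begin{document}

\begin{frontmatter}

\title{Equational Projection at Every Level\\ and for Whole Blocks of Variables}
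\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Cylindrical Algebraic Decomposition (CAD) eliminates one variable at a time. Equational Constraints (ECs) reduce the number of polynomials this produces, but iterated discriminants still have doubly exponential degree.

We prove that a block of $\ell$ variables subject to $r\le\ell$ ECs can be projected in one step. The projection consists of the multivariate discriminants and resultants of those subsystems which contain all the ECs, taken on all coordinate subspaces and perturbed if they vanish identically. Suppose these are order-invariant on a cell of any dimension, and that over the cell the complex solution sets of the ECs have dimension at most $\ell-r$. Then every semi-algebraic path in the cell lifts from any real solution with all signs preserved, and each sign condition has constant mod~2 Betti numbers with compact supports. No primitivity, smoothness or genericity is assumed. For $\ell=1$ and $r=0$ the operator is Lazard's.

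We also prove that Collins' fully reduced equational projection is valid at every level of an ordinary CAD, provided the ECs are primitive and no polynomial used for lifting is nullified over a cell where it is used. The extra discriminants and coefficients of the semi-restricted operator are then unnecessary.
\end{abstract}

\end{frontmatter}

\section{Introduction}

\subsection{Cylindrical algebraic decomposition}

Collins \cite{Col75} introduced Cylindrical Algebraic Decomposition (CAD) to perform Quantifier Elimination (QE) over the reals. Its efficient versions rest on theorems of one shape: if a few discriminants, resultants and coefficients vanish to constant order on a cell, then the real roots of the input behave uniformly over that cell. McCallum \cite{McC98} proved this for the usual order of vanishing. McCallum, Parusi\'nski and Paunescu \cite{MPP19} proved it for the valuation proposed by Lazard \cite{Laz94}.

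These theorems concern a single variable. To remove $\ell$ variables they are applied $\ell$ times, and each application roughly squares both the number of polynomials and their degree. Much of this growth comes from factors that are artefacts of the iteration \cite{BM09}.

\subsection{Equational constraints}

An \emph{Equational Constraint} (EC) is a polynomial equation implied by the input formula. Given an EC $f=0$, Collins \cite{Col98} proposed keeping only the discriminant and coefficients of $f$ and its resultants with the other polynomials. He proposed doing so at each level where an EC is available. McCallum \cite{McC99,McC01} justified this for the first and last projections. For those in between he needed a larger, \emph{semi-restricted} operator, which retains the discriminants of all the polynomials.

England, Bradford and Davenport \cite{EBD20} developed this theory into an algorithm with reduced lifting. They observed that ECs can be kept at singly exponential degree, because only the true multivariate resultants matter, and they singled out primitivity of the ECs as their main restriction. The other projection polynomials, however, still reach doubly exponential degree through the discriminants \cite[Section 4.6]{DEMU}. This leaves three questions.
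\begin{itemize}
\item Is Collins' operator valid at every level?
\item Can multivariate resultants and discriminants replace the iterated ones altogether, on cells of every dimension?
\item If so, must the ECs be primitive?
\end{itemize}
On the first, Davenport, England and McCallum \cite{DEM26} recently validated the second projection under additional assumptions. On the second, McCallum and Brown \cite{MB09} treated two equations in two eliminated variables, and extensions are left as future work in \cite[Section 5]{DEMU}.

\subsection{Contribution and plan}

Section \ref{sec:back} collects background material. In Section \ref{sec:every} we introduce a weakening of order-invariance and use it to answer the first question positively. Theorem \ref{thm:collins} needs only the usual assumptions of primitivity and non-nullification.

Our main result, Theorem \ref{thm:main}, is stated in Section \ref{sec:block} and proved in Section \ref{sec:proof}. It shows that for QE the answer to the second question is yes, for any block of $\ell$ variables and any number $0\le r\le\ell$ of ECs. Primitivity is not needed. The only assumption on the ECs is that, over the cell in question, their complex solution sets have dimension at most $\ell-r$. These sets may be singular or non-reduced, and when $r=0$ the assumption is empty. Corollary \ref{cor:delin} deduces delineability, in the manner of \cite{MB09}, for $\ell$ equations in $\ell$ variables.

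Sections \ref{sec:ex}, \ref{sec:cx} and \ref{sec:cav} give a worked example, size bounds and caveats.

\section{Background Material}
\label{sec:back}

\subsection{CAD terminology and projection operators}

Expand a non-zero polynomial $p$ about a point $x$ as $p(x+y)=\sum_w c_wy^w$. Among the exponents $w$ with $c_w\ne0$, the least total degree is the \emph{order} of $p$ at $x$, and the lexicographically least exponent is its \emph{Lazard valuation}. We call $p$ \emph{order-invariant} or \emph{valuation-invariant} on a set if the corresponding quantity is constant there. Lazard's algorithm produces a valuation-invariant CAD for any finite set of non-zero polynomials \cite{MPP19}.

A polynomial in $x_1,\dots,x_j$ is \emph{nullified} at a point of $\R^{j-1}$ if it specialises there to the zero polynomial. A set of polynomials is \emph{delineable} on $S\subseteq\R^{j-1}$ if the real zeros of its product over $S$ form finitely many disjoint graphs of continuous functions. The graphs are \emph{sections} and the regions they cut out are \emph{sectors}. If $S$ is connected, it suffices that the product is nowhere nullified and has constant degree and a constant number of distinct complex roots \cite{Col75}.

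Let $B$ be a set of pairwise coprime irreducible polynomials of positive degree in $x_j$, and let $E\subseteq B$. The \emph{fully reduced projection} is
\begin{equation}\label{eq:PE}
\begin{split}
P_E(B):={}&\{\ldcf f,\ \trcf f,\ \disc f\mid f\in E\}\\
&\cup\{\res(f,g)\mid f\in E,\ g\in B\setminus\{f\}\}.
\end{split}
\end{equation}
Here $\ldcf$ and $\trcf$ are the highest and lowest non-zero coefficients in $x_j$. For $E=B$ this is Lazard's projection. The version in \cite{McC99,EBD20} takes all coefficients of $E$. The semi-restricted operator adds the discriminants and coefficients of $B\setminus E$.

\subsection{Multivariate discriminants}

Consider $c$ forms of positive degrees $d_1,\dots,d_c$ in $n$ variables, where $1\le c\le n$. They are \emph{degenerate} if their gradients are linearly dependent at some non-zero common complex zero. Unless $c<n$ and all the forms are linear, degeneracy is equivalent to the vanishing of an irreducible integer polynomial $\Disc$ in the coefficients \cite{GKZ,Ben12}. In the excepted case we put $\Disc=1$. For $c=n$ every common zero is degenerate by Euler's identity, and $\Disc$ is the multivariate resultant.

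By \cite{Ben12}, the degree of $\Disc$ in the coefficients of the $i$th form is
\[
\Big(\prod_{j\ne i}d_j\Big)\,h_{n-c}(d_1-1,\dots,d_c-1,d_i-1),
\]
where $h_q$ is the sum of all monomials of degree $q$. So if every $d_i\le d$ then
\begin{equation}\label{eq:deg}
\deg\Disc\le c\binom nc d^{\,n-1}\le(4d)^{n-1}.
\end{equation}

\subsection{Related work}

It is well known that the topology of a family is locally constant where suitable discriminants are \emph{non-zero}. This underlies the principal determinants of \cite{GKZ,Est13}, the discriminant varieties of \cite{LR07}, and QE up to a set of measure zero \cite{HS12}. Our concern is with the cells on which they vanish. For complex hypersurfaces with isolated singularities, the order of the discriminant is a sum of Milnor numbers \cite{Dim86}. Stratifications by complex Euler characteristic are computed in \cite{TW24}. Critical point methods \cite{BPR96} eliminate a block exactly and in singly exponential time, using parametrised sample points and sign determination.

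Test surfaces, and Puiseux's theorem with a parameter, were brought into CAD theory in \cite{MPP19}. Definition \ref{def:arc} below is also close to the restricted order of Michel, Brown and Mathonet \cite{MBM} (see also \cite{DEM26}), which measures order within a real submanifold containing the cell. Our surfaces may be complex and ramified, which lets them follow a branch of a singular EC.

The perturbation in Definition \ref{def:BP} follows Canny \cite{Can90}. The bundle in Section \ref{sub:int} is the likelihood correspondence of \cite{Huh13}, taken in a family. Obtaining bounded vector fields from integral dependence is an idea from equisingularity theory \cite{Tei73}.

\subsection{Tools from topology}

We use curve selection and Hardt's triviality theorem freely \cite{BCR}. Paths are continuous, and all cohomology has coefficients in $\FF=\mathbb{Z}/2$. For a locally compact semi-algebraic set $Z$, put $b(Z)=\sum_q\dim H^q_c(Z)$.
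\begin{description}
\item[(T1)] If $Z$ has a continuous semi-algebraic involution with fixed set $Z'$, then $b(Z')\le b(Z)$ and $b(Z')\equiv b(Z)\pmod 2$. This is Smith theory \cite[Ch.~III]{Bre72}, applied to the one-point compactification.
\item[(T2)] A connected component $Z$ of a real algebraic set has $b(Z)\ne0$, since it carries a mod 2 fundamental class \cite[Ch.~11]{BCR}.
\end{description}

Now let $M$ be the product of a complex disc, with coordinate $s$, and a complex manifold $M'$. Let $W\subseteq M$ be a difference of closed analytic sets, with fibres $W_\eta\subseteq M'$ at $s=\eta$. Write $\FF_W$ for the constant sheaf on $W$ extended by zero, and $\psi$ and $\varphi$ for the nearby and vanishing cycle functors of $s$. Thus $\varphi\FF_W$ is the cone of the natural map $\FF_W|_{s=0}\to\psi\FF_W$, and $\varphi$ takes short exact sequences to distinguished triangles. For $p\in M'$ let $K_\rho$ be the closed ball of radius $\rho$ about $p$ in a chart. The next two facts are in \cite[Chs.~4, 5]{Dim04} and \cite[Chs.~1, 6]{Sch03}.
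\begin{description}
\item[(T3)] For $0<\eta\ll\rho\ll1$, the stalk of $\psi\FF_W$ at $p$ has cohomology $H_c^*(W_\eta\cap K_\rho)$, compatibly with restriction to smaller balls. The stalk of $\FF_W$ at $(0,p)$ is $H_c^*(W_0\cap K_\rho)$.
\item[(T4)] Suppose $W$ is obtained by removing a hypersurface from an analytic subset of $M$ defined locally by $c$ equations. Put $q=\dim M-c$. If $\dim W\le q$ then $\varphi\FF_W[q-1]$ is perverse.
\end{description}
Fact (T4) combines three standard results. The shifted constant sheaf on a local complete intersection is perverse; extension by zero across a hypersurface preserves perversity; and so does $\varphi[-1]$. Beyond this we need only that a complex which is perverse in two different shifts is zero.

\section{Reduced Projection at Every Level}
\label{sec:every}

\subsection{An invariance property that survives lifting}

Let $\cO=\C\{s,t\}$ be the ring of convergent power series and let $\cR=\cO[1/t]$. Since $t$ is prime in $\cO$, the units of $\cR$ are the elements $t^aw$ with $a\in\mathbb{Z}$ and $w$ a unit of $\cO$.

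\begin{definition}\label{def:arc}
Let $S\subseteq\R^k$ be semi-algebraic and let $P$ be a finite set of non-zero polynomials.
\begin{itemize}
\item An \emph{arc} in $S$ is a semi-algebraic map $\alpha:[0,\delta]\to S$ given by a convergent power series. We shrink $\delta>0$ freely.
\item A \emph{test surface} for $P$ along $\alpha$ is a $\gamma\in\cO^k$ with $\gamma(s,0)=\alpha(s)$ such that $p(\gamma)$ is a unit of $\cR$ for every $p\in P$.
\item $P$ is \emph{arc-invariant} on $S$ if it has a test surface along every arc in $S$.
\end{itemize}
\end{definition}

A test surface for $P$ is also one for all products of factors of members of $P$. It remains one when $t$ is replaced by a positive power of $t$.

\begin{lemma}\label{lem:basic}
Let $S$ be connected and semi-algebraic.
\begin{enumerate}
\item[(a)] If all members of $P$ are order-invariant on $S$, or all are valuation-invariant, then $P$ is arc-invariant on $S$.
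\item[(b)] A semi-algebraic function on $S$ with finitely many values is constant if it is constant near $s=0$ along every arc.
\item[(c)] If $P$ is arc-invariant on $S$ then its members have constant sign on $S$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) As in \cite{MPP19}, write $p(\alpha(s)+y)=\sum_wc_w(s)y^w$. If $p$ has order $a$ on $S$, then $c_w\equiv0$ for $|w|<a$ and the part of degree $a$ is non-zero at $s=0$. So $\gamma=\alpha+ty_0$ works for all of $P$ when $y_0$ is generic.

If $p$ has valuation $v$ on $S$, then $c_v(0)\ne0$ and $c_w\equiv0$ for all lexicographically smaller $w$. Take $\gamma_i=\alpha_i+t^{N^{k-i}}$, with $N$ exceeding all the degrees. The term $y^v$ then gives the unique lowest power of $t$.

(b) By curve selection the function is locally constant.

(c) The series $p(\alpha(s))=p(\gamma(s,0))$ is either zero or non-zero at $s=0$. Apply (b).
\end{proof}

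\begin{example}
Let $E=\{x_3\}$ and $B=\{x_3,\ x_1x_3+x_2^2\}$. Apart from constants $P_E(B)=\{x_2^2\}$, which is order-invariant on the line $x_2=0$. On the section $x_3=0$ above that line, the order of $x_1x_3+x_2^2$ jumps at the origin. This is why McCallum's argument cannot be iterated. However, on the surface $(s,t,t^3)$ the members of $B$ become $t^3$ and $t^2(1+st)$, so they do have a test surface there.
\end{example}

\begin{lemma}\label{lem:lift}
Let $E\subseteq B$ be as in \eqref{eq:PE} and let $C$ be a finite set of non-zero polynomials in $x_1,\dots,x_{j-1}$. Suppose $C\cup P_E(B)$ is arc-invariant on a connected semi-algebraic set $S\subseteq\R^{j-1}$, and that at some point of $S$ no member of $E$ is nullified. Then $E$ is delineable on $S$. Further, $C\cup B$ is arc-invariant on every section of $E$ over $S$, and $C\cup E$ is arc-invariant on every sector.
\end{lemma}

\begin{proof}
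Write $z=x_j$. Take an arc $\alpha$ in $S$ with a test surface $\gamma$, and let $f\in E$. Over the part $t\ne0$ of a small bidisc, the roots of $f(\gamma,z)$ form a finite unramified covering. The fundamental group of the base is $\mathbb{Z}$, so after replacing $t$ by a power of $t$ the roots are single-valued and holomorphic. Their products with the leading coefficient are bounded, so by Riemann's extension theorem the roots lie in $\cR$.

Let $\xi_1,\xi_2,\dots$ be the roots obtained from all members of $E$. A divisor of a unit is a unit. The product formulae for discriminants, resultants and constant terms therefore show that:
\begin{itemize}
\item $\xi_i-\xi_{i'}$ is a unit of $\cR$ for $i\ne i'$;
\item $g(\gamma,\xi_i)$ is a unit of $\cR$ for $g\in B\setminus E$;
\item $\xi_i$ is a unit of $\cR$, or is the zero root of the polynomial $z$.
\end{itemize}
In particular either $\xi_i\in\cO$ or $1/\xi_i\in t\cO$. Taking products over the roots of $f$,
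\[
f(\gamma,z)=t^aw\prod_{\xi_i\in\cO}(z-\xi_i)\prod_{\xi_i\notin\cO}(1-z/\xi_i),
\]
where $w$ is a unit of $\cO$. The two products are non-zero modulo $t$, so $a\ge0$.

If $a>0$ then $f$ is nullified all along $\alpha$. If $a=0$ then the roots of $f(\alpha(s),z)$ are the $\xi_i(s,0)$ with $\xi_i\in\cO$. Any two such functions are either identical or distinct at $s=0$. By Lemma \ref{lem:basic}(b), the product of $E$ is nowhere nullified on $S$, and its degree and number of distinct complex roots are constant. So $E$ is delineable.

Let $(\alpha,\beta)$ be an arc in a section. By analyticity, $\beta(s)=\xi_i(s,0)$ for some $\xi_i\in\cO$. We claim that
\[
(\gamma,\ \xi_i+t^N)
\]
is a test surface for $C\cup B$ when $N$ is large. Adding an element of $t^N\cO$ to a given unit of $\cR$ leaves a unit, if $N$ is large. Hence $g(\gamma,\xi_i+t^N)$ is a unit for $g\in B\setminus E$, and so is $\xi_i+t^N-\xi_{i'}$ for $i'\ne i$. For $i'=i$ this difference is $t^N$, also a unit. So the members of $E$ become units too, and those of $C$ are unaffected.

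Finally, if $(\alpha,\beta)$ is an arc in a sector then no member of $E$ vanishes at its initial point. So $(\gamma,\beta)$ is a test surface for $C\cup E$.
\end{proof}

\subsection{Algorithm}

The following uses the reduced lifting of \cite{EBD20}, but applies \eqref{eq:PE} at every level above $k$.

\begin{algo}\label{alg}
The input is a quantifier-free formula $\phi(x_1,\dots,x_n)$ and an integer $0\le k<n$. For any chosen levels $j>k$, an EC $f_j(x_1,\dots,x_j)=0$ is designated, with $f_j$ primitive and of positive degree in $x_j$.
\begin{enumerate}
\item Let $A_n$ be the set of non-zero polynomials in $\phi$. For $j=n,\dots,k+1$:
\begin{itemize}
\item add $f_j$ to $A_j$ if it is designated;
\item split the irreducible factors of $A_j$ into those involving $x_j$, forming $B_j$, and the rest, forming $C_j$;
\item let $E_j$ be the set of factors of $f_j$ if it is designated, and $B_j$ otherwise;
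\item put $A_{j-1}=C_j\cup P_{E_j}(B_j)$.
\end{itemize}
\item Build a valuation-invariant CAD of $\R^k$ for $A_k$ (a point if $k=0$). Call all its cells \emph{admissible}.
\item For $j=k+1,\dots,n$, treat each cell $S$ of $\R^{j-1}$ as follows.
\begin{itemize}
\item If $S$ is inadmissible, extend it to the inadmissible cell $S\times\R$.
\item Otherwise, return FAIL if a member of $E_j$ is nullified at the sample point of $S$.
\item Otherwise, build the sections and sectors of $E_j$ over $S$. The sections are admissible. The sectors are admissible exactly when no EC is designated at level $j$.
\end{itemize}
\end{enumerate}
\end{algo}

\begin{theorem}\label{thm:collins}
Unless it returns FAIL, Algorithm \ref{alg} produces a CAD of $\R^n$ on each cell of which $\phi$ has constant truth value.
\end{theorem}

\begin{proof}
We show by induction on $j$ that the cells in $\R^j$ form a CAD and that $A_j$ is arc-invariant on the admissible ones. For $j=k$ this is Lemma \ref{lem:basic}(a). The inductive step is Lemma \ref{lem:lift}, since sectors are admissible only when $E_j=B_j$.

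By Lemma \ref{lem:basic}(c), the polynomials of $\phi$ have constant sign on each admissible cell of $\R^n$. Each inadmissible cell lies over a sector of a designated EC, so $\phi$ is false on it.
\end{proof}

\begin{remark}
The proof is unchanged if further non-zero polynomials are added to any $A_j$. It therefore covers the operator with all coefficients of $E$.
\end{remark}

\section{Projecting a Block of Variables}
\label{sec:block}

We now take parameters $x=(x_1,\dots,x_k)$ and a block $z=(z_1,\dots,z_\ell)$. Let $f_1,\dots,f_r\in\R[x,z]$ define the ECs, where $0\le r\le\ell$, and let $g_1,\dots,g_m$ be the other polynomials. We assume $r+m\ge1$ and put $e=\ell-r$. For $\sigma\in\{-1,0,1\}^m$ define
\[
Z_\sigma(x)=\{z\in\R^\ell\mid f_a(x,z)=0\text{ for all }a,\ \ \sgn g_i(x,z)=\sigma_i\text{ for all }i\}.
\]

Homogenise in $z$ with a new variable $z_0$, obtaining forms $F_a$ and $G_i$. A polynomial not involving $z$ is given degree one. Consider the pairs $I\subseteq\{1,\dots,m\}$, $J\subseteq\{0,\dots,\ell\}$ with
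\[
r+|I|\ge1\qquad\text{and}\qquad|I|+|J|\le e+1.
\]
For each pair, set $z_j=0$ for $j\in J$ in the forms $F_1,\dots,F_r$ and $G_i$ $(i\in I)$. Let $\Delta_{I,J}(F,G)$ be $\Disc$ of the resulting forms in the remaining variables.

\begin{definition}\label{def:BP}
Fix forms $F^\circ,G^\circ$ with constant real coefficients, of the same degrees as $F,G$, for which every $\Delta_{I,J}$ is non-zero. Generic integer coefficients will do. Then $\Delta_{I,J}(F+\varepsilon F^\circ,G+\varepsilon G^\circ)$ is a non-zero polynomial in $x$ and $\varepsilon$. Let $D_{I,J}(x)$ be its lowest non-zero coefficient with respect to $\varepsilon$. The \emph{block projection} $BP(f;g)$ is the set of all $D_{I,J}$.
\end{definition}

\begin{remark}
We have $D_{I,J}=\Delta_{I,J}(F,G)$ unless the latter vanishes identically. Suppose $\ell=1$ and the input is a set $B$ as in \eqref{eq:PE}. The choices $J=\{0\}$ and $J=\{1\}$ give leading and trailing coefficients. Up to constants, $BP$ is then Lazard's projection if $r=0$, and $P_{\{f_1\}}(B)$ if $r=1$.
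\end{remark}

\begin{theorem}\label{thm:main}
Let $S\subseteq\R^k$ be a connected semi-algebraic set on which $BP(f;g)$ is order-invariant, or valuation-invariant, or merely arc-invariant. Suppose that
\begin{equation}\label{eq:dim}
\dim_\C\{z\in\C^\ell\mid f_1(x,z)=\dots=f_r(x,z)=0\}\le\ell-r\quad\text{for all }x\in S.
\end{equation}
Then the following hold for every $\sigma$.
\begin{enumerate}
\item[(a)] For every semi-algebraic path $\omega:[0,1]\to S$ and every $z\in Z_\sigma(\omega(0))$, there is a semi-algebraic path $\zeta$ with $\zeta(0)=z$ and $\zeta(\tau)\in Z_\sigma(\omega(\tau))$ for all $\tau$.
\item[(b)] For each $q$, the dimension of $H_c^q(Z_\sigma(x))$ is independent of $x\in S$.
\end{enumerate}
In particular, if $\phi$ is any Boolean combination of sign conditions on the $g_i$, then $\exists z\,(f_1=\dots=f_r=0\wedge\phi)$ has constant truth value on $S$.
\end{theorem}

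A sufficient condition for \eqref{eq:dim} can be checked at one sample point.

\begin{proposition}\label{prop:test}
Let $BP(f;g)$ be arc-invariant on a connected semi-algebraic set $S$. If the zero set of $F_1,\dots,F_r$ in $\PP^\ell(\C)$ has dimension $\ell-r$ at one point of $S$, then it does at every point of $S$.
\end{proposition}

This gives a method for QE. Build a valuation-invariant CAD of $\R^k$ for $BP(f;g)$ and decide the formula at each sample point. The answer is valid throughout each cell which is a point or passes the test of Proposition \ref{prop:test}. If some other cell occurs, move some of the $f_a$ into the list $g$ and repeat. At worst we reach $r=0$, where every cell passes.

When $r=\ell$ we obtain delineability of the solution set.

\begin{corollary}\label{cor:delin}
Let $r=\ell$ and let $S$ be a simply connected semi-algebraic set, such as a CAD cell. Assume either
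\begin{enumerate}
\item[(i)] the hypotheses of Theorem \ref{thm:main}; or
\item[(ii)] that $F$ has finitely many zeros in $\PP^\ell(\C)$ at each point of $S$, and that the set of $m+2$ polynomials $D_{\emptyset,\emptyset}$, $D_{\emptyset,\{0\}}$, $D_{\{i\},\emptyset}$ is arc-invariant on $S$.
\end{enumerate}
Then the real solutions of $f=0$ over $S$ form finitely many disjoint graphs of maps $S\to\R^\ell$. These maps are locally restrictions of analytic maps, and each $g_i$ has constant sign on each graph.
\end{corollary}

\section{Validity of Block Projection}
\label{sec:proof}

With several variables there are no root functions to expand. Instead we show that the smooth fibres over a test surface move at bounded speed as $s$ varies, uniformly as $t\to0$. We then pass to the complex fibres at $t=0$, and finally to their real points.

\subsection{An integral equation}
\label{sub:int}

Write $y=(x,\varepsilon)$. Throughout Section \ref{sec:proof}, $F_a$ and $G_i$ denote the perturbed forms, whose coefficients are polynomials in $y$. Let $H_1,\dots,H_N$ be the list $G_1,\dots,G_m,z_0,\dots,z_\ell$, so that $N=m+\ell+1$. Let $\nabla$ be the gradient in $z=(z_0,\dots,z_\ell)$. Let $\Theta(y)$ be the product of all the $\Delta_{I,J}$, and put $Y=\{y\in\C^{k+1}\mid\Theta(y)\ne0\}$.

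\begin{lemma}\label{lem:reg}
Let $y\in Y$ and let $z\ne0$ satisfy $F(y,z)=0$. Then the gradients of the $F_a$, and of those $H_i$ which vanish at $z$, are linearly independent at $z$.
\end{lemma}

\begin{proof}
Suppose not. If more than $e+1$ of the $H_i$ vanish, keep only $e+1$ of them. The resulting $\ell+1$ gradients all annihilate $z$, so they are still dependent. The $H_i$ we have kept determine a pair $(I,J)$. We have $r+|I|\ge1$, because the coordinates have independent gradients.

The forms defining $\Delta_{I,J}$ are then degenerate. So $\Delta_{I,J}(y)=0$, unless these forms are linear and fewer than their variables. In that case they are linearly dependent, and enlarging $J$ gives a vanishing determinant. Either way $\Theta(y)=0$, a contradiction.
\end{proof}

Hence $X=\{(y,[z])\in Y\times\PP^\ell\mid F(y,z)=0\}$ is smooth of pure dimension $k+1+e$. A \emph{relation} at a point of $X$ is a pair $(\lambda,\mu)\in\C^r\times\C^N$ with
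\begin{equation}\label{eq:rel}
\sum_a\lambda_a\nabla F_a+\sum_i\mu_i\nabla H_i=0.
\end{equation}
When $z$ is scaled by $c$, we scale $\lambda_a$ by $c^{-\deg F_a}$ and $\mu_i$ by $c^{-\deg H_i}$. The multipliers of the $F_a$ and $G_i$ are arbitrary and determine those of the coordinates. So the relations form a vector bundle $\Lambda$ of rank $r+m$ over $X$.

To a relation, and a vector $\dot y\in\C^{k+1}$, we attach the quantities
\[
u_i=\mu_iH_i,\qquad h=\sum_a\lambda_a\,\dot y\cdot\partial_yF_a+\sum_i\mu_i\,\dot y\cdot\partial_yH_i.
\]
These do not depend on the scaling of $z$. By Euler's identity, $u$ lies in the hyperplane $U=\{u\in\C^N\mid\sum_iu_i\deg H_i=0\}$.

\begin{lemma}\label{lem:char}
There is a polynomial $\chi(T)=T^\nu+c_1T^{\nu-1}+\dots+c_\nu$, with each $c_j\in\C[y,1/\Theta,\dot y,u]$ homogeneous of degree $j$ in $u$, having the following property. For $y\in Y$, any $\dot y$, and $u\in U\setminus\{0\}$, the roots of $\chi$ are exactly the values of $h$ at the points of $\Lambda$ over $(y,u)$.
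\end{lemma}

\begin{proof}
By Lemma \ref{lem:reg}, a relation with $u=0$ is zero. So $u$ embeds $\Lambda$ as a subbundle of $X\times U$. Since $X$ is projective over $Y$, the map $\pi=(y,u):\Lambda\to Y\times U$ is proper. Its source and target are smooth of pure dimension $k+1+\ell+m$.

Consider the products $\lambda_az^\beta$ with $|\beta|=\deg F_a$, and $\mu_iz^\beta$ with $|\beta|=\deg H_i$. They are regular functions on $\Lambda$, so they are constant on each connected component of a fibre of $\pi$. Off the zero section they determine the point of $\Lambda$. Hence the fibres over $u\ne0$ are finite.

Over the connected variety $Y\times(U\setminus\{0\})$, the map $\pi$ is thus a finite morphism between smooth varieties of equal dimension, and so is flat. The direct image of the structure sheaf is locally free, of some rank $\nu$. Let $\chi$ be the characteristic polynomial of multiplication by $h$ on it. Its roots are as stated, and its coefficients are regular functions of $(y,\dot y,u)$. Scaling a relation scales $u$ and $h$ alike. So $c_j$ is homogeneous of degree $j$ in $u$, and is therefore a polynomial in $u$.
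\end{proof}

\subsection{A flow of bounded speed}
\label{sub:flow}

Suppose $BP(f;g)$ is arc-invariant on $S$. By Lemma \ref{lem:basic}(a) this covers all three cases of Theorem \ref{thm:main}. Fix an arc $\alpha$ in $S$ and a test surface $\gamma$ along it. Put $\Gamma=(\gamma,t^L)$ with $L$ large. For each pair $(I,J)$ there is a $q\ge0$ with
\[
\Delta_{I,J}(\Gamma)\in t^{qL}\big(D_{I,J}(\gamma)+t^L\cO\big).
\]
So $\Theta(\Gamma)$ is a unit of $\cR$. At $t=0$ we have $\Gamma=(\alpha(s),0)$, which gives the unperturbed system.

We substitute $y=\Gamma(s,t)$ and $\dot y=\partial_s\Gamma(s,t)$, with $(s,t)$ in a small bidisc $\mathbb{B}$. Then $h=\sum\lambda_a\partial_sF_a+\sum\mu_i\partial_sH_i$.

\begin{lemma}\label{lem:bound}
After shrinking $\mathbb{B}$, there is a constant $\kappa$ such that $|h|\le\kappa\|u\|$ for all relations over the part of $\mathbb{B}$ where $t\ne0$.
\end{lemma}

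\begin{proof}
Take an algebraic closure of the field of meromorphic germs in $s$, and let $\Omega$ be the field of Puiseux series in $t$ over it. Then $\Omega$ is algebraically closed and contains $\cR$. The derivation $d/ds$ extends to the algebraic closure. Acting on coefficients, it gives a derivation $\partial$ of $\Omega$ which extends $\partial_s$ and satisfies
\begin{equation}\label{eq:ord}
\ord_t\partial w\ge\ord_tw\qquad(w\in\Omega).
\end{equation}

The conclusion of Lemma \ref{lem:char} is a first-order statement over $\C$, so it also holds over $\Omega$. Fix a complex vector $u\in U$ with no zero entry. Each root of $\chi$ at $(\Gamma,\partial_s\Gamma,u)$ is then the value of $h$ at some $(z,\lambda,\mu)$ with entries in $\Omega$. At this point $F_a(\Gamma,z)=0$. The elements $w_i=H_i(\Gamma,z)$ satisfy $\mu_iw_i=u_i$, so they are non-zero. By the chain rule and \eqref{eq:rel},
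\begin{align*}
\sum_iu_i\frac{\partial w_i}{w_i}
&=\sum_a\lambda_a\,\partial\big(F_a(\Gamma,z)\big)+\sum_i\mu_i\,\partial\big(H_i(\Gamma,z)\big)\\
&=h+\Big(\sum_a\lambda_a\nabla F_a+\sum_i\mu_i\nabla H_i\Big)\cdot\partial z\ =\ h.
\end{align*}
So by \eqref{eq:ord} every root has $\ord_t\ge0$. The same then holds for each $c_j(\Gamma,\partial_s\Gamma,u)$. This element lies in $\cR$, since $\Theta(\Gamma)$ is a unit there, and hence it lies in $\cO$.

The vectors $u$ just considered are dense in $U$. By interpolation, $c_j(\Gamma,\partial_s\Gamma,\cdot)$ is a polynomial on $U$ with coefficients in $\cO$. So there is a constant $\kappa_0$ with $|c_j|\le(\kappa_0\|u\|)^j$ for all $j$, all $u\in U$ and all small $(s,t)$. The complex roots of $\chi$ therefore have modulus at most $2\kappa_0\|u\|$. This proves the bound when $u\ne0$. When $u=0$ the relation is zero, and so is $h$.
\end{proof}

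Let $V(s,t)\subseteq\PP^\ell(\C)$ be the zero set of the $F_a$ at $y=\Gamma(s,t)$. Put
\[
X^*=\{(s,t,[z])\in\mathbb{B}\times\PP^\ell\mid t\ne0,\ [z]\in V(s,t)\}.
\]
By Lemma \ref{lem:reg} this is a manifold of dimension $e+2$.

\begin{lemma}\label{lem:flow}
For all small $\eta\in\C$ there is a homeomorphism
\[
\Phi_\eta:X^*\cap\{s=0\}\to X^*\cap\{s=\eta\}
\]
which preserves $t$, preserves the zero set of each $H_i$ and its complement, and moves $[z]$ a Fubini--Study distance at most $\kappa|\eta|$.
\end{lemma}

\begin{proof}
Over $X^*$ the relations form, through $u$, a subbundle of $X^*\times\C^N$. On it $h$ is a linear functional of norm at most $\kappa$. Extend $h$ by zero on the orthogonal complement. This gives a smooth map $w:X^*\to\C^N$ with $\|w\|\le\kappa$ and $h=\sum w_iu_i$ for every relation.

Consider the following linear equations for $v\in\C^{\ell+1}$:
\begin{equation}\label{eq:field}
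v\cdot\nabla F_a=-\partial_sF_a,\qquad v\cdot\nabla H_i=w_iH_i-\partial_sH_i.
\end{equation}
A linear dependency among the left sides is a relation. It takes the value $\sum w_iu_i-h=0$ on the right sides, so there is a solution. The equation for $H_i=z_j$ reads $v_j=w_iz_j$. Thus $v$ is unique, smooth and homogeneous of degree one in $z$, with $\|v\|\le\kappa\|z\|$.

The equations $\dot s=\eta$, $\dot t=0$, $\dot z=\eta v$ define a vector field tangent to $X^*$, by \eqref{eq:field}. Along it $\dot H_i=\eta w_iH_i$, so each $H_i$ stays zero or stays non-zero. As $t$ is constant and $\PP^\ell$ is compact, trajectories exist for as long as $s$ stays in its disc. Let $\Phi_\eta$ be the flow at time one.
\end{proof}

\subsection{The complex fibres over the arc}

We now use \eqref{eq:dim} for the first time. For $I\subseteq\{1,\dots,m\}$ let $Q_I(s)$ be the set of $z\in\C^\ell$ such that $f(\alpha(s),z)=0$, and $g_i(\alpha(s),z)\ne0$ exactly when $i\in I$. We regard it as a subset of $\PP^\ell$. Balls are taken in standard affine charts.

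\begin{lemma}\label{lem:complex}
Assume \eqref{eq:dim}. For each $p\in\PP^\ell(\C)$ and $0<\eta\ll\rho\ll1$,
\[
b\big(Q_I(\eta)\cap K_\rho\big)=\begin{cases}1&\text{if }p\in Q_I(0),\\0&\text{otherwise.}\end{cases}
\]
\end{lemma}

\begin{proof}
In $M=\mathbb{B}\times\PP^\ell$ let
\[
W=\Big\{F_1=\dots=F_r=0,\ \ z_0\prod_{i\in I}G_i\ne0\Big\}.
\]
Let $W^*$ and $W^0$ be its parts with $t\ne0$ and $t=0$.

\emph{Step 1: $\varphi\FF_{W^*}=0$.} Near a point with $t\ne0$, Lemma \ref{lem:reg} shows that $W^*$ is a product with the $s$-disc. So there are no vanishing cycles at such a point.

At a point with $s=t=0$ the stalk of $\FF_{W^*}$ is zero, and we must show the same for $\psi\FF_{W^*}$. Take balls about the point in $(t,z)$-space. For $0<\eta\ll\rho\ll1$, Lemma \ref{lem:flow} gives inclusions of closed subsets of $W^*_\eta$:
\[
W^*_\eta\cap K_\rho\ \subseteq\ \Phi_\eta(W^*_0\cap K_{2\rho})\ \subseteq\ W^*_\eta\cap K_{3\rho}.
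\]
By (T3), restriction from the largest set to the smallest is an isomorphism on $H^*_c$. It factors through $H^*_c(W^*_0\cap K_{2\rho})$, which is zero by (T3). So the stalk of $\psi\FF_{W^*}$ is zero.

\emph{Step 2: $\varphi\FF_{W^0}=0$.} The inequality in \eqref{eq:dim} is a constructible condition on $x\in\C^k$. Its truth at $\alpha(s)$ is therefore the same for all small complex $s\ne0$. It holds for real $s\ge0$, so after shrinking $\mathbb{B}$ it holds for all $s$. Hence $\dim W^0\le e+1$ and $\dim W\le e+2$.

Now $M$ has dimension $\ell+2$, while $W$ is defined by $r$ equations and $W^0$ by $r+1$. By (T4), both $\varphi\FF_W[e+1]$ and $\varphi\FF_{W^0}[e]$ are perverse. But Step 1 and the exact sequence
\[
0\to\FF_{W^*}\to\FF_W\to\FF_{W^0}\to0
\]
give $\varphi\FF_W\cong\varphi\FF_{W^0}$. This complex is perverse in two different shifts, so it is zero.

\emph{Step 3: imposing $g_i=0$.} For disjoint sets $I,I'$, let $W(I,I')$ be the subset of $M$ where $t=0$, $z_0\ne0$, all $F_a$ vanish, $G_i\ne0$ for $i\in I$, and $G_i=0$ for $i\in I'$. Step 2 shows that $\varphi\FF_{W(I,\emptyset)}=0$ for every $I$. For $i\notin I\cup I'$ there is an exact sequence
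\[
0\to\FF_{W(I\cup\{i\},I')}\to\FF_{W(I,I')}\to\FF_{W(I,I'\cup\{i\})}\to0.
\]
By induction on $|I'|$, all these sheaves have $\varphi=0$. Take $I'$ to be the complement of $I$ and apply (T3).
\end{proof}

\subsection{The real fibres}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We first work along the arc $\alpha$. Put
\[
\Sigma=\{(s,z)\mid0\le s\le\delta,\ z\in Z_\sigma(\alpha(s))\}\subseteq[0,\delta]\times\PP^\ell(\R),
\]
with fibres $\Sigma_s$. Take $\delta$ small enough that the family of pairs $(\PP^\ell(\R),\Sigma_s)$ is semi-algebraically trivial over $(0,\delta]$. Let $I=\{i\mid\sigma_i\ne0\}$. Then $\Sigma_s$ is open and closed in the set of real points of $Q_I(s)$.

\emph{Local structure.} Let $p\in\PP^\ell(\R)$ and $0<\eta\ll\rho\ll1$. Complex conjugation acts on $Q_I(\eta)\cap K_\rho$. By Lemma \ref{lem:complex} and (T1), the real part of this set has $b=1$ if $p\in Q_I(0)$, and $b=0$ otherwise. In the first case the real part is compact, and by continuity the $g_i$ have the same signs on it as at $(\alpha(0),p)$. We conclude:
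\begin{itemize}
\item if $p\in\Sigma_0$ then $\Sigma_\eta\cap K_\rho$ is compact and has the cohomology of a point;
\item if $p\notin\Sigma_0$ then $H_c^*(\Sigma_\eta\cap K_\rho)=0$.
\end{itemize}

\emph{Cohomology.} Let $\iota$ be the inclusion of $\{s>0\}$ in $[0,\delta]\times\PP^\ell(\R)$. By Hardt triviality, the stalk of $R\iota_*\iota^*\FF_\Sigma$ at $(0,p)$ has cohomology $H^*_c(\Sigma_\eta\cap K_\rho)$ for $0<\eta\ll\rho\ll1$. When $p\in\Sigma_0$ this is generated by the constant section, and otherwise it is zero. So $\FF_\Sigma\to R\iota_*\iota^*\FF_\Sigma$ is an isomorphism.

The same holds for any semi-algebraic $\Sigma'$ which is open and closed in $\Sigma$, since $\FF_{\Sigma'}$ is a direct summand of $\FF_\Sigma$. Push forward along the proper projection to $[0,\delta]$ and take stalks at $0$. Proper base change and triviality over $(0,\delta]$ give
\begin{equation}\label{eq:iso}
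H^*_c(\Sigma'_0)\cong H^*_c(\Sigma'_\delta).
\end{equation}

\emph{Lifting.} Let $\Sigma'$ be a connected component of $\Sigma\cap\{s>0\}$. We claim that it has a limit point in $\Sigma_0$. If not, it is open and closed in $\Sigma$ and has empty fibre at $0$. Then $b(\Sigma'_\delta)=0$ by \eqref{eq:iso}. But $\Sigma'_\delta$ is a connected component of the real part of $Q_I(\delta)$. That real part is homeomorphic to a real algebraic set, by adjoining the coordinate $1/\prod_{i\in I}g_i$. This contradicts (T2) and proves the claim. Conversely, the local structure shows that each point of $\Sigma_0$ is a limit point of some such component.

Let $p\in\Sigma_0$ be a limit point of the component $\Sigma'$. Curve selection gives a continuous semi-algebraic section of $\Sigma$ over some $[0,\eta]$, with $0<\eta<\delta$, which starts at $p$ and then runs in $\Sigma'$. By triviality, and connectedness of $\Sigma'_\delta$, it extends over $[\eta,\delta]$ to end at any chosen point of $\Sigma'_\delta$. So every point of $\Sigma_0$, and every point of $\Sigma_\delta$, lies on a continuous semi-algebraic section over $[0,\delta]$. This and \eqref{eq:iso} hold for all small $\delta$.

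\emph{General paths.} Let $\omega:[0,1]\to S$ be a semi-algebraic path. For each $\tau$, Puiseux's theorem shows that $s\mapsto\omega(\tau\pm s^n)$, where defined, is an arc for some $n$. By compactness, $[0,1]$ splits into finitely many intervals to each of which the preceding conclusions apply. Concatenating sections proves (a). Any two points of $S$ are joined by such a path, so \eqref{eq:iso} with $\Sigma'=\Sigma$ proves (b). Finally, by (a), whether $Z_\sigma(x)$ is empty does not depend on $x\in S$.
\end{proof}

\subsection{The sample point test and delineability}

\begin{proof}[Proof of Proposition \ref{prop:test}]
We may assume $r\ge1$. Fix an arc and use the notation of Section \ref{sub:flow}, which did not assume \eqref{eq:dim}. Every $V(s,t)$ has dimension at least $e$. If $\dim V(0,0)=e$, then $\dim V(s,0)=e$ for small $s$ by semicontinuity.

Conversely, suppose $\dim V(s_1,0)=e$ for some $(s_1,0)\in\mathbb{B}$. The closure of $X^*\cap\{s=0\}$ is analytic of dimension $e+1$ and has no component in $t=0$. So it meets $t=0$ in a variety $V'$ of dimension at most $e$. Choose $e+1$ linear forms with no common zero on $V'\cup V(s_1,0)$, and let $R(s,t)$ be their resultant with $F_1,\dots,F_r$.

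For small $t\ne0$ the set $V(0,t)$ lies close to $V'$. By Lemma \ref{lem:flow}, so does $V(s,t)$ for small $s$. Hence near the origin $R$ has no zero with $t\ne0$, and so $R$ is $t^a$ times a unit of $\cO$. Since $R(s_1,0)\ne0$ we have $a=0$. So $V(0,0)$ misses the common zeros of the linear forms, and has dimension $e$. Lemma \ref{lem:basic}(b) completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:delin}]
Assume (i). Let $p$ be a real solution of $f=0$ at $\bar x\in S$, and take a small ball about $p$ containing no other complex solution. For $x$ near $\bar x$, the solutions in the ball have constant total multiplicity, and their mean counted with multiplicity is an analytic function of $x$.

Apply Lemma \ref{lem:complex} with the $g_i$ omitted. Along any arc in $S$ from $\bar x$, the ball contains exactly one distinct solution for small $s$. By curve selection this holds at all $x\in S$ near $\bar x$. That solution equals the mean, so it is real and analytic in $x$.

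By Theorem \ref{thm:main}(b), again with the $g_i$ omitted, the number of real solutions is constant. So these local graphs account for all of them, and the real solutions form a finite covering of $S$. Lifts of paths to a covering are unique, so by Theorem \ref{thm:main}(a) the signs of the $g_i$ are locally constant on it. The covering is trivial because $S$ is simply connected.

Now assume (ii). It suffices to prove the same local statements near each $\bar x\in S$. Make a real linear change of the homogeneous coordinates which fixes $z_0$. Choose it so that none of the new $z_1,\dots,z_\ell$ vanishes at a projective zero of $F^\circ$, or of the unperturbed $F$ at $\bar x$. The $m+2$ given polynomials change by non-zero constant factors. The remaining members of $BP(f;g)$ are the $D_{\emptyset,\{j\}}$ with $j\ge1$, and these are non-zero at $\bar x$. So the hypotheses of Theorem \ref{thm:main} hold on a connected semi-algebraic neighbourhood of $\bar x$ in $S$.
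\end{proof}

\section{Worked Example}
\label{sec:ex}

The polynomial $yz$ is used in \cite{EBD20} to illustrate an EC that cannot be exploited because it is not primitive. Take $f_1=yz$ and
\[
g_i=a_iy+b_iz+c_i\qquad(i=1,\dots,m),
\]
with the coefficients as parameters. We eliminate the block $(y,z)$, so $\ell=2$ and $r=1$. The EC always defines a curve, so \eqref{eq:dim} holds on every cell.

Homogenise with $w$ and take $F^\circ=y^2+z^2+w^2$. The $D_{\emptyset,J}$ are constants. Up to constant factors, the other projection polynomials are as follows.
\begin{center}
\begin{tabular}{ccc}
$I$ & Variable set to zero & $D_{I,J}$\\
\hline
$\{i\}$ & none & $c_i^2$\\
$\{i\}$ & $w$ & $a_ib_i$\\
$\{i\}$ & $y$ & $b_i^2+c_i^2$\\
$\{i\}$ & $z$ & $a_i^2+c_i^2$\\
$\{i,j\}$ & none & $(a_ic_j-a_jc_i)(b_ic_j-b_jc_i)$
\end{tabular}
\end{center}
The third and fourth rows come from the perturbation. The last row detects two lines meeting on an axis. Without the EC we would also have the $\binom m3$ determinants which detect three concurrent lines.

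\section{Complexity Analysis}
\label{sec:cx}

Suppose the input polynomials have total degree at most $d\ge1$. Counting the pairs $(I,J)$ and using \eqref{eq:deg} gives the following.

\begin{proposition}\label{prop:size}
The set $BP(f;g)$ has at most $(m+\ell+2)^{\ell-r+1}$ members, each of total degree at most $4^\ell d^{\,\ell+1}$.
\end{proposition}

Each EC thus lowers the exponent in the number of polynomials by one. The degree bound covers every projection polynomial, including the discriminants. For comparison, $\ell$ iterated projections lead to the bound $2^{2^\ell-1}d^{2^\ell}$ on the degree in each variable, with or without the semi-restricted operator \cite[Section 6]{EBD20}.

Because Theorem \ref{thm:main} lifts paths, it can be repeated across alternating quantifiers. We state this for $r=0$, where there is no hypothesis to check.

\begin{corollary}
Consider a prenex formula whose quantifier blocks have sizes $\ell_1,\dots,\ell_q$, from outermost to innermost. Let $A_q$ be its set of polynomials. For $i=q,\dots,1$, project $A_i$ along the $i$th block with $r=0$, and let $A_{i-1}$ consist of the resulting polynomials and their non-zero partial derivatives of all orders. Then the formula has constant truth value on every connected semi-algebraic set where $A_0$ is sign-invariant. The members of $A_0$ have degree at most $(4d)^{(\ell_1+1)\cdots(\ell_q+1)}$.
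\end{corollary}

\begin{proof}
Let $\phi_i$ be the formula with its first $i$ blocks of quantifiers removed. We show, by descending induction, that $\phi_i$ has equal truth values at the ends of any semi-algebraic path on which $A_i$ is sign-invariant. This is clear for $i=q$.

If $A_{i-1}$ is sign-invariant on a path, then the block projection of $A_i$ is order-invariant on it. By Theorem \ref{thm:main}(a), a witness or counterexample for the $i$th block at either end extends to a path on which $A_i$ is sign-invariant. By induction it gives a witness or counterexample at the other end.

For the degrees, Proposition \ref{prop:size} gives bounds $d_i$ for $A_i$ with $d_q=d$ and $4d_{i-1}=(4d_i)^{\ell_i+1}$.
\end{proof}

Degree bounds of the form $d^{\prod O(\ell_i)}$ are already known from critical point methods \cite{BPR96}, and we claim no new complexity class for QE. What is new is that the classical discriminants and resultants suffice, on the cells that an existing CAD algorithm builds from them.

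\section{Caveats}
\label{sec:cav}

The coordinate subspaces cannot in general be left out of the block projection.

\begin{example}
Let $r=0$ and $g_1=x_1z_1^2+2x_2z_1z_2+1$. For $J=\emptyset$ and $J=\{0\}$ the discriminant is a constant multiple of $x_2^2$, which is order-invariant on the line $x_2=0$. On that line, $g_1<0$ is solvable exactly when $x_1<0$. The missing polynomial $x_1$ comes from $J=\{2\}$.
\end{example}

Nor can hypothesis \eqref{eq:dim} be dropped. For $\ell=r=1$ it excludes precisely the \emph{curtains} of \cite{DNSU}.

\begin{example}
Let $f_1=x_2z-x_1$, $g_1=z-1$ and $g_2=z-x_3$. Up to constants, the block projection is $\{x_1,\ x_2,\ x_1-x_2,\ x_1-x_2x_3\}$. Each member has order one along the $x_3$-axis, where $f_1$ is nullified. On that axis, $f_1=g_1=g_2=0$ is solvable only when $x_3=1$.
\end{example}

Theorem \ref{thm:main} supplies what QE needs, but it does not produce a CAD of $\R^{k+\ell}$. We also do not claim that the sets $Z_\sigma(x)$ are homeomorphic to one another. Theorem \ref{thm:collins} does produce a full CAD, but it retains the primitivity and nullification restrictions. We have not implemented either method.

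\section{Summary}

We have shown that multivariate discriminants and resultants form a valid projection for eliminating a block of quantified variables, on cells of every dimension. Where the ECs have at most the expected dimension, only subsystems containing all of them are needed, whether or not they are primitive. We have also validated Collins' fully reduced projection at every level, for primitive ECs and in the absence of nullification.

It remains to find a cheaper treatment of cells where \eqref{eq:dim} fails than giving up ECs, and to develop a sparse version of the operator.

\end{document}
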